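\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{How Many Iterations Can an Anti-Symmetric Drift Save?\\
Sharp Bounds for Langevin Dynamics at a Local Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-reversible Langevin dynamics (NLD) multiplies the gradient by $I+J$, where $J$ is anti-symmetric. Gao, G\"urb\"uzbalaban and Zhu showed that this can shorten the recurrence time at a local minimum, measured on the clock of the underlying diffusion. We determine how many iterations it can save. We study NLD linearized at a minimum with Hessian $H\succ0$ and measure errors in the $H$-norm. The stepsize and $J$ are constant and are optimized with full knowledge of $H$. For the worst Hessian of condition number $\kappa$, in unrestricted dimension, we find the number of iterations needed to contract by a factor $e^{-\ell}$ up to an additive constant. It is asymptotic to $\sqrt{\kappa\ell}$ when $\log 2\le\ell=o(\kappa)$. This speed requires an exponential amplification of the noise. If the stationary covariance is at most $\Gamma$ times the Gibbs covariance, the worst-case count has order $\sqrt{\kappa\ell}+\kappa\ell/\log\Gamma$ for $\log2\le\ell\le\kappa$. Finally, for each individual $H$ and $1<\Gamma\le2$, halving the error takes order $\kappa_*(H)/\log\Gamma$ iterations, for an explicit function $\kappa_*$ of the spectrum. The number $\kappa_*$ can be as large as the square of the value suggested by the optimal continuous-time rate $\tr(H)/d$.
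\end{abstract}

\section{Introduction}

We are interested in the problem
\[
\min_{x\in\R^d}F(x),
\]
where $F$ is smooth and need not be convex. The \emph{non-reversible Langevin dynamics} (NLD) for this problem is the recursion
\begin{equation}\label{eq:nld}
X_{k+1}=X_k-\eta(I+J)\nabla F(X_k)+\sqrt{2\eta\beta^{-1}}\,\xi_k .
\end{equation}
Here $\eta>0$ is the stepsize, $\beta>0$ is the inverse temperature, $J=-J^T$ is a fixed real matrix, and the $\xi_k$ are independent standard Gaussian vectors. The case $J=0$ is the usual Langevin dynamics (LD). The diffusion obtained as $\eta\to0$ preserves the Gibbs measure for every $J$.

Let $x_*$ be a local minimum whose Hessian $H$ has extreme eigenvalues $0<m\le M$, and put $\kappa=M/m$. Tzen, Liang and Raginsky \cite{TLR18} described LD near $x_*$ by a recurrence time, proportional to $1/m$, and a much longer escape time. Gao, G\"urb\"uzbalaban and Zhu \cite{GGZ18} extended this description to NLD. In their bound, $m$ is replaced by any rate $m_J>0$ below the smallest real part of an eigenvalue of $(I+J)H$. They point out that the best $J$ raises this real part to $\tr(H)/d$, by \cite{LNP13}, so that the gain can be of order $\kappa$.

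These recurrence times are values of $k\eta$, and they are proved for small $\eta$. The conditions in \cite{GGZ18} also involve $\|J\|$ and a constant $C_J$ with $\|e^{-t(I+J)H}\|\le C_Je^{-m_Jt}$, and both can be large when $m_J$ is large. This leaves open how far the number of iterations can be reduced, and at what temperature. Combining the rate $\tr(H)/d$ with the usual stepsize $1/M$ suggests that the $\kappa$ iterations that LD needs to halve the error could be replaced by
\[
\bar\kappa:=\frac{Md}{\tr H}.
\]
We show that the answer is different.

\textbf{Contributions.}
We optimize over all constant $\eta$ and $J$ for the linearization of \eqref{eq:nld} at $x_*$, with errors measured in the $H$-norm. We allow the stationary covariance to exceed the Gibbs covariance by a factor of at most $\Gamma$.

First, for every $H$ we identify a number $\kappa_*(H)\in[\bar\kappa,\bar\kappa^2]$ such that halving the error takes at least a constant times $\kappa_*/\log\Gamma$ iterations. For $1<\Gamma\le2$ this is attained for every $H$, up to an absolute constant (Theorem~\ref{thm:each}). There are Hessians for which the continuous-time rate improves by a factor of order $\sqrt\kappa$, while for bounded $\Gamma$ the iteration count improves only by a bounded factor.

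Second, with no restriction on $\Gamma$ or $d$, the best $k$-step contraction factor that can be guaranteed at condition number $\kappa$ lies, for $k\ge6$, between
\[
\Big(1+\frac{k+2}{\kappa-1}\Big)^{-k}\qquad\text{and}\qquad\Big(1+\frac{k-5}{\kappa-1}\Big)^{-k}
\]
(Theorem~\ref{thm:exact}). Thus a recursion with constant coefficients and no momentum contracts by $\eps$ in about $\sqrt{\kappa\log(1/\eps)}$ steps when $\log(1/\eps)\ll\kappa$, and in the worst case no choice of $(\eta,J)$ does better.

Third, we find the worst-case trade-off between speed and $\Gamma$, up to absolute constants, for $e^{-\kappa}\le\eps\le1/2$ (Theorem~\ref{thm:trade}). In particular, on some quadratic objectives the gain over LD is at most logarithmic in $\beta$ (Section~\ref{sec:noisy}).

The lower bounds cover every way of selecting a constant $J$, including the random and circulant choices suggested in \cite{GGZ18}. The constructions use the eigenvectors of $H$. They show that the lower bounds cannot be improved, and we do not propose them as practical methods.

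\textbf{Other related work.}
The acceleration of Gaussian diffusions by an anti-symmetric drift goes back to \cite{HHS93}. The optimal rate was found in \cite{LNP13,WHC14}, and the prefactor is studied in \cite{LNP13,GM16,AS22}. General bounds on non-reversible relaxation times appear in \cite{EL26}. For discretizations, \cite{DPZ17} analyzes splitting schemes, and \cite{BR26} proves non-acceleration for splittings of the underdamped dynamics.

The closest work on \eqref{eq:nld} is by Zhu, Marzouk, Spiliopoulos and Zhang \cite{ZMSZ26}. Among the $J$ with rate $\tr(H)/d$, they minimize a proxy for the discretization error. Their optimal drift is triangular with constant diagonal in a suitable basis. With $\eta=d/\tr H$ it therefore gives a nilpotent iteration, of index up to $d$. We optimize the iteration count and the covariance themselves, and our constants do not depend on $d$. We know of no earlier matching bounds for this problem.

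Real parts of nilpotent and quasinilpotent operators are studied in \cite{FFS79,DFS14}. Our nilpotent construction combines the classical zero-diagonal theorem \cite{Fil69} with overlapping plane rotations, in the spirit of spectral tetris \cite{CFMWZ11}. We also use the Lyapunov ansatz of \cite{LNP13}, the resolvent estimate of Br\'ezis and Lions \cite{BL78}, and Liv\v{s}ic's characteristic function (see \cite{SNF70}).

\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_H=\|H^{1/2}x\|$. The symmetric part of $A$ is $(A+A^T)/2$, and $\preceq$ is the semidefinite order. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

\section{Main results}\label{sec:main}

Throughout, $H$ has eigenvalues $0<m=\lambda_1\le\dots\le\lambda_d=M$ and orthonormal eigenvectors $e_1,\dots,e_d$. In the variable $Y_k=H^{1/2}(X_k-x_*)$, the linearization of \eqref{eq:nld} is
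\begin{equation}\label{eq:lin}
Y_{k+1}=NY_k+\sqrt{2\beta^{-1}}\,Q^{1/2}\xi_k,
\end{equation}
where
\[
N:=I-A,\qquad A:=\eta H^{1/2}(I+J)H^{1/2},\qquad Q:=\eta H .
\]
It is exact when $F$ is quadratic. As $J$ varies, $A$ ranges over all real matrices with symmetric part $Q$.

If $N$ has spectral radius less than one, then \eqref{eq:lin} has stationary covariance $\beta^{-1}\Sigma$, where
\[
\Sigma:=2\sum_{j\ge0}N^jQ(N^T)^j .
\]
The Gibbs measure corresponds to $\Sigma=I$. We call $G:=\|\Sigma\|$ the \emph{heating factor} of $(\eta,J)$. Subtracting $I-NN^T=2Q-AA^T$ from $\Sigma-N\Sigma N^T=2Q$ shows that $W:=\Sigma-I$ satisfies
\begin{equation}\label{eq:W}
W-NWN^T=AA^T,\qquad\text{that is,}\qquad AW+WA^T=A\Sigma A^T .
\end{equation}
Hence $W\succ0$ and $G>1$. Since $N^j(N^T)^j\preceq N^j\Sigma(N^T)^j\preceq\Sigma$, the heating factor also bounds the overshoot:
\begin{equation}\label{eq:power}
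\|N^j\|^2\le G\qquad\text{for all }j\ge0 .
\end{equation}

For $0<\eps\le1/2$ and $1<\Gamma\le\infty$, define
\[
\K(H,\eps,\Gamma):=\min\big\{k:\ \text{some }(\eta,J)\text{ has }\|N^j\|\le\eps\text{ for all }j\ge k,\text{ and }G\le\Gamma\big\},
\]
and write $\ell=\log(1/\eps)$. The $H$-norm is the one used in \cite{TLR18}. Passing to the Euclidean norm of \cite{GGZ18} changes $\ell$ by at most $\frac12\log\kappa$.

LD is stable only if $\eta M<2$. A suitable $J$ permits much longer steps, and our first lemma says how long they can be.

\begin{lemma}[Estimates on the stepsize]\label{lem:step}
Suppose that $\|N^k\|<1$ for some $k\ge1$. Then
\begin{itemize}
\item[(i)] $\eta M\le k+2$;
\item[(ii)] $\eta M\le\gamma:=\min\{2(G-1),\ \log(1+G)\}$, and $\gamma\le3\log G$.
\end{itemize}
\end{lemma}

\subsection{A given Hessian}

Define the \emph{effective condition number} $\kappa_*=\kappa_*(H)$ as the unique solution of $\Psi(\kappa_*)=d$, where
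\[
\Psi(\tau):=\sum_{i=1}^d\min\Big\{\tau\frac{\lambda_i}{M},\ \sqrt\tau\Big\},\qquad\tau>0 .
\]
We have $\Psi(\tau)\le\tau d/\bar\kappa$ for all $\tau$, $\Psi(\tau)\ge\sqrt\tau\,d/\bar\kappa$ for $\tau\ge1$, and $\Psi(\kappa)\ge d$. Therefore
\[
1\le\bar\kappa\le\kappa_*\le\min\{\kappa,\bar\kappa^2\}.
\]

\begin{theorem}\label{thm:each}
Let $H$ be any positive definite matrix.
\begin{itemize}
\item[(i)] For every $(\eta,J)$ and $k$ with $\|N^k\|\le1/2$,
\[
k\ge\max\Big\{\frac{\sqrt{\kappa_*}}{4},\ \frac{\kappa_*}{300\log G}\Big\}.
\]
\item[(ii)] For $1<\Gamma\le2$, we have $\K(H,\tfrac12,\Gamma)\asymp\kappa_*/\log\Gamma$.
\end{itemize}
\end{theorem}

The function $\Psi$ has a simple meaning. The matrix $J$ does not dissipate anything itself. It carries the error to directions where $H$ does. If $G$ is bounded, the direction $e_i$ can absorb about $k\lambda_i/M$ dimensions of error in $k$ steps, but never more than about $\sqrt k$. Absorbing more would need a rotation so fast that the Euler step would heat the system. The continuous-time rate sees only the first of these two limits.

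For example, suppose that a fraction $p$ of the eigenvalues equal $M$ and the rest equal $m$. Then $p\sqrt{\kappa_*}+(1-p)\kappa_*/\kappa=1$, so
\[
\kappa_*\asymp\min\{\kappa,p^{-2}\},\qquad\text{whereas}\qquad\bar\kappa\asymp\min\{\kappa,p^{-1}\}.
\]
For $p=1/2$, the gain of order $\kappa$ discussed in \cite{GGZ18} is fully realized in iterations, with $G\le2$. For $p\asymp\kappa^{-1/2}$, the best continuous-time rate is of order $\sqrt\kappa\,m$. Yet every $(\eta,J)$ with $G\le2$ needs order $\kappa$ iterations, as LD does.

\subsection{A given condition number}

For $\kappa>1$, let $\K_\kappa(\eps,\Gamma)$ be the supremum of $\K(H,\eps,\Gamma)$ over all dimensions and all $H$ with condition number $\kappa$. The hard instance is
\[
H_{\kappa,d}:=\diag(m,\dots,m,\kappa m)\in\R^{d\times d}.
\]

\begin{theorem}\label{thm:exact}
Let $\kappa>1$.
\begin{itemize}
\item[(i)] If $H=H_{\kappa,d}$ and $1\le k<d$, then every $(\eta,J)$ satisfies
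\[
\|N^k\|\ge\Big(1+\frac{k+2}{\kappa-1}\Big)^{-k}.
\]
\item[(ii)] For every $H$ with condition number $\kappa$ and every $k\ge6$, some $(\eta,J)$ satisfies
\[
\|N^j\|\le\Big(1+\frac{k-5}{\kappa-1}\Big)^{-j}\qquad\text{for all }j\ge k .
\]
\end{itemize}
Consequently, if $k_0>0$ solves $k_0\log\big(1+\frac{k_0}{\kappa-1}\big)=\ell$, then
\[
k_0-2\le\K_\kappa(\eps,\infty)\le k_0+6 .
\]
\end{theorem}

If $\kappa\to\infty$ and $\log2\le\ell=o(\kappa)$, then $k_0\sim\sqrt{\kappa\ell}$. For comparison, LD needs order $\kappa\ell$ iterations, and accelerated gradient methods need order $\sqrt\kappa\,\ell$ in the worst case \cite{Nes04}. There is no conflict with the oracle lower bounds in \cite{Nes04}, because $J$ depends on $H$. The next result gives the price of this speed.

\begin{theorem}\label{thm:trade}
For $\kappa>1$, $\log2\le\ell\le\kappa$ and $1<\Gamma<\infty$,
\[
\K_\kappa(\eps,\Gamma)\asymp\sqrt{\kappa\ell}+\frac{\kappa\ell}{\log\Gamma}.
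\]
The lower bound holds in the following form: if $H=H_{\kappa,d}$, $k<d$ and $\|N^k\|\le\eps$, then $\kappa\ell\le36\,k\min\{k,\log G\}$.
\end{theorem}

So a large worst-case speed-up by a factor $s$ over LD costs a heating factor exponential in $s$. That cost suffices until $s$ reaches order $\sqrt{\kappa\ell}$.

\section{Recurrence and escape times for the noisy iterates}\label{sec:noisy}

We now return to \eqref{eq:nld}. The quantity $\|N^k\|$ governs when the iterates arrive near $x_*$, and $G$ governs the temperature at which they stay there.

\begin{proposition}\label{prop:noisy}
Let $0<\eps\le1/2$, $r>0$ and $k\ge1$.
\begin{itemize}
\item[(i)] Let $F(x)=\frac12\|x-x_*\|_H^2$. Suppose that $\mathbb P(\|X_k-x_*\|_H\le\eps r)>1/2$ for every initial point with $\|X_0-x_*\|_H\le r$. Then $\|N^k\|\le\eps$ and $G\le4\beta\eps^2r^2$.
\item[(ii)] Let $F$ have an $L$-Lipschitz Hessian and a local minimum $x_*$ with Hessian $H$. Suppose that $\|N^j\|\le\eps$ for all $j\ge k$, that $\|X_0-x_*\|_H\le r$, and that
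\[
4kG^{3/2}\eta\sqrt M\,(1+\|J\|)\,L\,r\le\eps m .
\]
Then for every $n\ge k$, with probability at least $1-n2^{d/2}e^{-\beta\eps^2r^2/(4G)}$,
\[
\|X_j-x_*\|_H\le3\eps r\qquad\text{for all }k\le j\le n .
\]
\end{itemize}
\end{proposition}

Part (ii) carries our upper bounds to non-convex objectives, in a sufficiently small neighborhood of $x_*$, with an escape time exponential in $\beta$. Part (i) turns the lower bounds into statements about the temperature. Under its hypothesis, Theorem~\ref{thm:each} gives, for every $H$,
\[
k\ge\frac{\kappa_*(H)}{300\log(4\beta\eps^2r^2)} .
\]
For $H=H_{\kappa,d}$ and $\ell\le\kappa$, Theorem~\ref{thm:trade} gives
\[
k\ge\min\Big\{d,\ \frac{\kappa\ell}{36\log(4\beta\eps^2r^2)}\Big\}.
\]
These quadratics satisfy the assumptions that \cite{GGZ18} places on the objective. When $d\ge\kappa\ell$ and $\beta r^2$ is polynomial in $\kappa$, $d$ and $1/\eps$, no choice of $J$ and $\eta$ saves more than a logarithmic factor over the $\kappa\ell$ iterations of LD on the second example.

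\section{Conclusion}

For NLD with constant coefficients, linearized at a minimum, the iteration count at bounded heating is governed by $\kappa_*(H)$ and not by the optimal spectral rate. Allowing more heating buys a worst-case speed-up proportional to its logarithm, and this saturates at about $\sqrt{\kappa\log(1/\eps)}$ iterations when $\log(1/\eps)\le\kappa$. We have not determined the count for each individual Hessian when $\Gamma$ is large or $\eps$ is small. Our lower bounds do not address time-dependent coefficients or other discretizations.

\appendix

\section{Proof of results in Section~\ref{sec:main}}

For a real matrix $A$ with symmetric part $Q\succeq0$, we use the resolvent and the Cayley transform
\[
P:=(I+A)^{-1},\qquad U:=(I-A)P=2P-I .
\]
With $v=Px$ we have $x=v+Av$ and $Ux=v-Av$. Expanding the squares gives
\begin{equation}\label{eq:cayley}
\|x\|^2-\|Ux\|^2=4\|Q^{1/2}Px\|^2,\qquad \|x\|^2-\|Px\|^2\ge\|APx\|^2 .
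\end{equation}
In particular, $U$ and $P$ are contractions.

\subsection{Proof of Lemma~\ref{lem:step}}

We prove two stronger statements, which are also needed later. Part (i) follows from Proposition~\ref{prop:long}, and part (ii) is the case $z=0$ of Proposition~\ref{prop:res}. For the bound $\gamma\le3\log G$, use $G-1\le\log G/\log2$ when $G\le2$, and $1+G\le G^2$ when $G\ge2$.

\begin{proposition}\label{prop:long}
Let $A$ be any real matrix with symmetric part $Q\succeq0$. If $\|(I-A)^k\|\le1$ for some $k\ge1$, then $\|Q\|\le k+2$.
\end{proposition}

\begin{proof}
Fix a unit vector $x$. Put $y=(I-A)^kx$, $g=U^kx=P^ky$ and $s=\|g\|$. Since $2P=I+U$,
\[
x=\sum_{j=0}^{k-1}(-1)^j\,2PU^jx+(-1)^kg .
\]
By \eqref{eq:cayley}, $\sum_{j<k}\|2Q^{1/2}PU^jx\|^2=1-s^2$. The Cauchy--Schwarz inequality then gives
\[
\|Q^{1/2}x\|\le\sqrt{k(1-s^2)}+\|Q^{1/2}g\| .
\]
We bound the last term as in \cite{BL78}. The numbers $\|AP^jy\|=\|P^jAy\|$ are non-increasing in $j$, and \eqref{eq:cayley} gives $\sum_{j=1}^k\|AP^jy\|^2\le\|y\|^2\le1$. Hence $\|Ag\|\le k^{-1/2}$ and $\|Q^{1/2}g\|^2=\langle g,Ag\rangle\le sk^{-1/2}$. With $a=s\sqrt k$, we obtain
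\[
\|Q^{1/2}x\|^2\le\big(\sqrt{k-a^2}+\sqrt{a/k}\big)^2\le k-a^2+2\sqrt a+a\le k+1+2a-a^2\le k+2 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:res}
Suppose that $N$ has spectral radius less than one, and let $R(z)=(I+zA)^{-1}$. Then
\[
\|R(z)Q^{1/2}\|^2\le\min\Big\{\gamma,\ \frac1{4\re z}\Big\}\qquad\text{for }\re z\ge0 .
\]
\end{proposition}

\begin{proof}
Write $\phi(z)=\|R(z)Q^{1/2}\|^2$. For $\re z>-1/2$, the number $w=z/(1+z)$ has modulus less than one, and $R(z)=(1+z)^{-1}\sum_{j\ge0}w^jN^j$ is analytic. By the definition of $G$, we have $\sum_j\|Q^{1/2}(N^T)^jx\|^2\le\frac G2\|x\|^2$. Applying Cauchy--Schwarz to $Q^{1/2}R(z)^*x$ gives
\begin{equation}\label{eq:crude}
\phi(z)\le\frac{G}{2|1+z|^2(1-|w|^2)}=\frac{G}{2(1+2\re z)} .
\end{equation}

Consider the characteristic function $\Theta(z)=I-2zQ^{1/2}R(z)Q^{1/2}$. For $x\in\mathbb C^d$, put $v=R(z)Q^{1/2}x$, so that $Q^{1/2}x=v+zAv$. Then
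\begin{equation}\label{eq:theta}
\|\Theta(z)x\|^2=\|x\|^2-4\re\langle v+zAv,zv\rangle+4|z|^2\langle v,Qv\rangle=\|x\|^2-4(\re z)\|v\|^2 .
\end{equation}
For $\re z>0$, this proves $\phi(z)\le1/(4\re z)$.

For $0\le s\le1/4$ and real $y$, \eqref{eq:theta} gives $\|\Theta(-s+iy)\|^2=1+4s\,\phi(-s+iy)$. This equals $1$ when $s=0$, and by \eqref{eq:crude} it is at most $1+G$ on the whole strip. Hadamard's three-lines theorem yields
\[
1+4s\,\phi(-s+iy)\le(1+G)^{4s}.
\]
Letting $s\downarrow0$, we get $\phi(iy)\le\log(1+G)$.

Next, for a unit vector $x$, put $v=R(iy)^*x$ and $p=A^Tv$. Then $v=x+iyp$. By \eqref{eq:W},
\[
\|p\|^2\le\langle p,\Sigma p\rangle=2\re\langle v,Wp\rangle=2\re\langle x,Wp\rangle\le2(G-1)\|p\| .
\]
Hence $\|Q^{1/2}v\|^2=\re\langle v,p\rangle=\re\langle x,p\rangle\le2(G-1)$.

We have shown that $\phi\le\gamma$ on the imaginary axis. By \eqref{eq:crude}, $R(z)Q^{1/2}$ is bounded on the right half-plane, so the Phragm\'en--Lindel\"of principle extends this bound to $\re z\ge0$.
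\end{proof}

\subsection{Proof of Theorem~\ref{thm:each}}

Rescaling $H$ and $\eta$ in opposite ways, we may assume that $M=1$. The upper bound rests on the following proposition, which is proved in Section~\ref{sec:lmi}.

\begin{proposition}\label{prop:lmi}
Let $M=1$, $\alpha=1/(16\kappa_*)$ and $\nu=2000$. There are a real matrix $B$ with symmetric part $H$ and a symmetric matrix $V$ with $0\preceq V\preceq\nu I$ such that
\begin{equation}\label{eq:lmi}
BV+VB^T\succeq BB^T+\alpha I .
\end{equation}
\end{proposition}

\subsubsection{Completing the proof of Theorem~\ref{thm:each}}

\emph{Part (i).} We have $\|U^k\|=\|P^kN^k\|\le1/2$. Applied to $A^T$, the identity in \eqref{eq:cayley} reads
\[
I-UU^T=4PQP^T=\sum_{i=1}^db_ib_i^T,\qquad b_i:=2PQ^{1/2}e_i .
\]
Multiply by $U^j$ on the left and by its transpose on the right, sum over $0\le j<k$, and take traces. This gives
\begin{equation}\label{eq:budget}
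\frac34d\le d-\|U^k\|_F^2=\sum_{i=1}^dE_i,\qquad E_i:=\sum_{j=0}^{k-1}\|U^jb_i\|^2 .
\end{equation}
Since $b_ib_i^T\preceq I$ and $\|b_i\|^2\le4\eta\lambda_i$, we have
\begin{equation}\label{eq:Ei}
E_i\le k\min\{4\eta\lambda_i,1\}.
\end{equation}
Lemma~\ref{lem:step}(i) gives $\eta\le3k$, so $\frac43E_i\le\min\{16k^2\lambda_i,4k\}$. By \eqref{eq:budget}, $d\le\Psi(16k^2)$, that is, $\kappa_*\le16k^2$.

For the other bound, let $|\zeta|<1$ and $z=(1+\zeta)/(1-\zeta)$, so that $\re z=(1-|\zeta|^2)/|1-\zeta|^2$. Then
\[
u_i(\zeta):=\sum_{j\ge0}\zeta^jU^jb_i=2\big((I+A)-\zeta(I-A)\big)^{-1}Q^{1/2}e_i=\frac{2}{1-\zeta}R(z)Q^{1/2}e_i .
\]
Proposition~\ref{prop:res} gives
\[
\|u_i(\zeta)\|^2\le\min\Big\{\frac{4\gamma}{|1-\zeta|^2},\ \frac1{1-|\zeta|^2}\Big\}.
\]
Take $\zeta$ with modulus $\rho=(1-\frac1{2k})^{1/2}$ and argument $\omega\in[-\pi,\pi]$. Then $\rho^{2j}\ge1/2$ for $j<k$, and
\[
|1-\zeta|^2\ge4\rho\sin^2(\omega/2)\ge4\rho\,\omega^2/\pi^2\ge\omega^2/4 .
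\]
By Parseval's identity,
\[
E_i\le\frac1\pi\int_{\R}\min\Big\{\frac{16\gamma}{\omega^2},\,2k\Big\}\,d\omega=\frac4\pi\sqrt{32k\gamma}\le7.5\sqrt{k\gamma}.
\]
Together with \eqref{eq:Ei} and $\eta\le\gamma$, this gives $\frac43E_i\le\min\{100k\gamma\lambda_i,\sqrt{100k\gamma}\}$. By \eqref{eq:budget}, $\kappa_*\le100k\gamma\le300k\log G$.

\emph{Part (ii).} The lower bound follows from (i). For the upper bound, take $B$ and $V$ from Proposition~\ref{prop:lmi}, and set $\eta=(\Gamma-1)/(2\nu)$ and $A=\eta B$. For $2\eta\le c\le1/\nu$, the matrix $\Lambda_c=I+cV$ satisfies $I\preceq\Lambda_c\preceq2I$, and
\begin{align*}
\Lambda_c-N\Lambda_cN^T&=A\Lambda_c+\Lambda_cA^T-A\Lambda_cA^T\\
&\succeq2Q+c\eta(BB^T+\alpha I)-2\eta^2BB^T\ \succeq\ 2Q+c\eta\alpha I .
\end{align*}
The choice $c=1/\nu$ gives $N\Lambda_cN^T\preceq(1-\frac{\eta\alpha}{2\nu})\Lambda_c$, and so $\|N^j\|^2\le2(1-\frac{\eta\alpha}{2\nu})^j$. This is at most $1/4$ once $j$ exceeds an absolute constant times $\kappa_*/(\Gamma-1)$, and $\Gamma-1\ge\log\Gamma$. The choice $c=2\eta$ gives $\Sigma\preceq\Lambda_{2\eta}\preceq\Gamma I$, after conjugating by $N^j$ and summing over $j$. \qed

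\subsubsection{Proof of Proposition~\ref{prop:lmi}}\label{sec:lmi}

We first let one dissipative direction serve $n$ directions that have no dissipation.

\begin{lemma}\label{lem:block}
Let $n\ge1$, $0<t\le1$ and $0<\alpha\le\min\{t/(n+1),n^{-2}\}$. There are real matrices $B,V$ of size $n+1$ that satisfy \eqref{eq:lmi}, such that $0\preceq V\preceq400I$ and the symmetric part of $B$ has eigenvalues $t,0,\dots,0$.
\end{lemma}

\begin{proof}
Put $u=\sqrt\alpha\,(1,\dots,1)^T\in\R^n$ and $a=\sqrt{t-n\alpha}\in[\sqrt\alpha,1]$. Let $D=\diag(1+i/n)_{i=1}^n$. Let $\Omega$ be the $n\times n$ anti-symmetric matrix with off-diagonal entries $1/(i-j)$. Hilbert's inequality \cite{MV74} states that $\|\Omega\|\le\pi$. Following the ansatz of \cite{LNP13}, set
\[
B'=uu^T+n\alpha(D\Omega+\Omega D).
\]
For $i\ne j$, the $(i,j)$ entry of $B'D+DB'^T$ is
\[
\alpha(D_{ii}+D_{jj})\Big(1+n\,\frac{D_{jj}-D_{ii}}{i-j}\Big)=0 .
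\]
Thus $B'D+DB'^T=2\alpha D$. Also $\|B'\|\le(1+4\pi)n\alpha\le14\sqrt\alpha$. Now define
\[
B=\begin{pmatrix}a^2&0\\2au&B'\end{pmatrix},\qquad
V=100\left[I+\begin{pmatrix}0&0\\0&I+D\end{pmatrix}\right].
\]
The symmetric part of $B$ is the outer product of the vector $(a,u)$ with itself, and $a^2+\|u\|^2=t$. For $x=(x_0,x')$, put $p=\langle u,x'\rangle$ and $q=ax_0+p$. Then $B^Tx=(a(p+q),B'^Tx')$, and
\[
2\langle B^Tx,Vx\rangle=200\big(q^2+p^2+\alpha\langle x',Dx'\rangle\big)\ge200\big(q^2+p^2+\alpha\|x'\|^2\big).
\]
Since $\alpha x_0^2\le a^2x_0^2=(q-p)^2$, we also have
\[
\|B^Tx\|^2+\alpha\|x\|^2\le(p+q)^2+(q-p)^2+197\alpha\|x'\|^2 .
\]
The last two displays prove \eqref{eq:lmi}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lmi}]
Put $n_i=\min\{\kappa_*\lambda_i,\sqrt{\kappa_*}\}$, so that $\sum_in_i=d$. Call $i$ \emph{strong} if $\lambda_i\ge1/(2\kappa_*)$, and \emph{weak} if $\lambda_i<\alpha/\nu$. Strong indices have $n_i\ge1/2$ and all others have $n_i<1/2$. Hence the sum of $n_i$ over strong indices is at least $d/2$. We can therefore assign each weak index to a strong one, so that a strong index $i$ receives at most $\lceil2n_i\rceil$ of them.

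Suppose that $i$ receives $n\ge1$ weak indices. Then $n\le4n_i\le4\sqrt{\kappa_*}$ and $n+1\le6n_i\le6\kappa_*\lambda_i$, so Lemma~\ref{lem:block} applies with $t=\lambda_i$. After an orthogonal change of basis, it gives matrices $B_0,V_0$ on the span of these $n+1$ eigenvectors, where $B_0$ has symmetric part $\lambda_ie_ie_i^T$. On this span, $H=\lambda_ie_ie_i^T+E$ with $\|E\|\le\alpha/2000$. Take $B=B_0+E$ and $V=2V_0$. Since $\|EV+VE\|\le0.8\alpha$ and $BB^T\preceq2B_0B_0^T+2E^2$,
\[
BV+VB^T\succeq2B_0B_0^T+1.2\alpha I\succeq BB^T+\alpha I .
\]
Every index $i$ outside these groups has $\alpha/\nu\le\lambda_i\le1$. On the span of $e_i$ take $B=\lambda_i$ and $V=\nu$, and note that $2\nu\lambda_i\ge\lambda_i^2+\alpha$. The direct sum of all the blocks has the required properties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

The construction removes the extreme eigenvalues in finitely many steps and runs gradient descent on the others. The following proposition is proved in Section~\ref{sec:split}.

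\begin{proposition}\label{prop:split}
Let $H$ have condition number $\kappa>1$, and let $n\ge6$ be an integer. There is $(\eta,J)$ for which $N$ is an orthogonal direct sum $Z\oplus D$ with the following properties. The matrix $Z$ is strictly block upper triangular with respect to an orthogonal decomposition into at most $n$ subspaces. The matrix $D$, which may be absent, is symmetric, and
\[
\|D\|\le\theta_n:=\Big(1+\frac{n-5}{\kappa-1}\Big)^{-1}.
\]
\end{proposition}

\subsubsection{Completing the proof of Theorem~\ref{thm:exact}}

Part (ii) is Proposition~\ref{prop:split} with $n=k$, because $Z^k=0$.

For part (i), since $k<d$, there is a unit vector $x$ with $N^jx\perp e_d$ for $0\le j<k$. Every $y\perp e_d$ satisfies $\langle y,Ny\rangle=(1-\eta m)\|y\|^2$, and hence $\|Ny\|\ge|1-\eta m|\,\|y\|$. Therefore
\begin{equation}\label{eq:hidden}
\|N^k\|\ge|1-\eta m|^k .
\end{equation}
Take any $\theta>\|N^k\|^{1/k}$. By \eqref{eq:hidden}, $\eta m\ge1-\theta$. So the symmetric part of $I-N/\theta$, which is $\theta^{-1}(\eta H-(1-\theta)I)$, is positive semidefinite. Proposition~\ref{prop:long} applied to $I-N/\theta$ gives
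\[
(k+2)\theta\ge\eta M-(1-\theta)\ge(\kappa-1)(1-\theta).
\]
Thus $\theta\ge(1+\frac{k+2}{\kappa-1})^{-1}$, which proves (i).

Finally, $f(t)=t\log(1+\frac t{\kappa-1})$ is increasing. Take $d\ge\max\{2,k_0\}$ and $H=H_{\kappa,d}$, and suppose that $\|N^k\|\le\eps$. Then either $k\ge d$, or (i) gives $f(k+2)\ge\ell$. In both cases $k\ge k_0-2$. Conversely, (ii) with $k=\lceil k_0\rceil+5$ gives $\|N^j\|\le e^{-f(k-5)}\le\eps$ for all $j\ge k$. \qed

\subsubsection{Proof of Proposition~\ref{prop:split}}\label{sec:split}

Call a subspace \emph{null} for a symmetric matrix $T$ if $\langle x,Ty\rangle=0$ for all $x,y$ in it. A traceless real symmetric matrix has zero diagonal in some orthonormal basis \cite{Fil69}, so the space is an orthogonal sum of null lines. We need a number of summands that does not grow with the dimension.

\begin{lemma}\label{lem:null}
Let $T$ be real, symmetric, invertible and traceless, and put $\varrho=\|T\|\,\|T^{-1}\|$. Then the space is an orthogonal sum of at most $\lceil\varrho\rceil+4$ null subspaces.
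\end{lemma}

\begin{proof}
Call $\langle f,Tf\rangle$ the \emph{value} of a unit vector $f$. Suppose that two orthonormal vectors have values $x$ and $x'$, and that $y$ lies between $x$ and $x'$. By continuity and invariance of the trace, a rotation in their plane produces vectors with values $y$ and $x+x'-y$.

\emph{Step 1: ordering.} List orthonormal eigenvectors $f_1,f_2,\dots$, with eigenvalues $x_j$ and partial sums $s_j$, where $s_0=0$, by the following rule. If $s_{j-1}\le0$, take an unused positive eigenvalue. If $s_{j-1}>0$, take the unused negative eigenvalue of largest modulus. This is always possible because the trace is zero.

Call $j$ a \emph{cut} if $x_j>0>x_{j+1}$, and split the list into segments after each cut. The first segment is $\{1\}$. Every other segment consists of $a+1$ negative terms, for some $a\ge0$, followed by a possibly empty run of positive terms. Let $b$ be the length of that run minus one, or zero if the run is empty. Let $y$ be the modulus of the last negative term.

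The partial sum is at most $\|T\|$ before the segment and is still positive after $a$ negative terms, so $ay<\|T\|$. It exceeds $-y$ after the negative run and is still non-positive after $b$ positive terms, so $b<y\|T^{-1}\|$. Hence the integers $a$, $b$ and $ab$ are all less than $\varrho$. Since $a+b\le ab+1$ when $a,b\ge1$, we get $a+b\le\lceil\varrho\rceil$ in all cases. So every segment has at most $\lceil\varrho\rceil+2$ elements.

\emph{Step 2: balancing the segments.} At a cut $j$ we have $s_{j-1}\le0<s_j$, and thus $x_{j+1}<-s_{j-1}<x_j$. Rotate $f_j,f_{j+1}$ so that their values become $-s_{j-1}$ and $s_{j+1}$. The pairs at different cuts are disjoint. After these rotations, the partial sums vanish at the cuts and are unchanged elsewhere. Therefore:
\begin{itemize}
\item the values in each segment sum to zero;
\item the product of each value with the preceding partial sum is non-positive;
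\item the only off-diagonal entries of $T$ join the last vector of a segment to the first vector of the next.
\end{itemize}

\emph{Step 3: clearing the diagonal.} Sweep through each segment, starting with its first vector as the current vector. The value of the current vector is the partial sum, so $0$ lies between it and the value of the next vector. Rotate these two vectors so that one has value $0$. Output that one, and make the other the current vector. At the end, the current vector has value $0$ and is output too. The outputs form an orthonormal basis of the span of the segment. The last vector of the segment enters only the last rotation, so it is orthogonal to all outputs except the last two.

\emph{Step 4: coloring.} Color the outputs with $\lceil\varrho\rceil+4$ colors, treating the segments from last to first. Give distinct colors to the outputs of a segment, and give its last two outputs (or its only output) colors that do not appear in the following segment. Step 1 shows that this is possible. By Steps 2 and 3, any two vectors $f,f'$ of the same color satisfy $\langle f,Tf'\rangle=0$, also when $f=f'$. The color classes span the required subspaces.
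\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Put $p=n-5$, $\delta=(M-m)/p$ and $\delta'=(M-m)/(p+1)$. Then $\theta:=\theta_n=\delta/(m+\delta)$.

We grow an index set $S$, and write $c$ for the current mean of $(\lambda_i)_{i\in S}$. Start with $S=\{d\}$, and mark $d$ as \emph{high}. While some $i\notin S$ has $|\lambda_i-c|>\theta c$, do the following. If the largest remaining eigenvalue exceeds $(1+\theta)c$, add its index and mark it high. Otherwise, add the index of the smallest remaining eigenvalue, which is below $(1-\theta)c$, and mark it \emph{low}.

We claim that $c\ge m+\delta'$ throughout. This is clear while $|S|\le p+1$, because $d\in S$. Adding a high index raises $c$. A low index is added only if $(1-\theta)c>m$, that is, $c>m+\delta$. If the new size is $s>p+1$, the new mean is then at least $m+\delta(1-1/s)\ge m+\delta'$. This proves the claim. It follows that $\theta c\ge\delta'$, so each added eigenvalue is at distance more than $\delta'$ from the current mean.

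Next we claim that, when $|S|=s$,
\begin{equation}\label{eq:gap}
\lambda_i-c\ge\delta'(1-1/s)\ \text{ for high }i,\qquad c-\lambda_i\ge\delta'(1-1/s)\ \text{ for low }i .
\end{equation}
This holds for $s=1$. Suppose that we add a high eigenvalue $c+u$, where $u>\delta'$. The mean rises by $u/(s+1)$. The new eigenvalue is the smallest high one, and it exceeds the new mean by $u(1-\frac1{s+1})$. Each low eigenvalue is now below the mean by at least $\delta'(1-\frac1s+\frac1{s+1})\ge\delta'(1-\frac1{s+1})$. Adding a low eigenvalue is symmetric, so \eqref{eq:gap} follows by induction.

When the procedure stops, set $\eta=1/c$. Let $T$ and $D$ be the restrictions of $I-\eta H$ to the span of $\{e_i:i\in S\}$ and to its orthogonal complement. Then $\tr T=0$ and $\|D\|\le\theta$.

If $|S|\le n$, the domain of $T$ is an orthogonal sum of at most $n$ null lines. If $|S|>n$, then by \eqref{eq:gap} the numbers $\lambda_i-c$, $i\in S$, have modulus at least $\mu:=\delta'n/(n+1)$. Both signs occur, so their moduli are at most $M-m-\mu$. Thus
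\[
\|T\|\,\|T^{-1}\|\le\frac{(p+1)(n+1)}{n}-1\le p+1 ,
\]
and Lemma~\ref{lem:null} gives at most $p+5=n$ null subspaces.

In either case, $T$ has zero diagonal blocks in a decomposition with at most $n$ summands. Let $Z$ be twice its strictly upper block triangular part, so that $Z$ has symmetric part $T$. Then $A=I-(Z\oplus D)$ has symmetric part $\eta H$, and hence it arises from an anti-symmetric $J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:trade}}

\emph{Lower bound.} By \eqref{eq:hidden}, $\eta m\ge1-e^{-\ell/k}\ge\frac12\min\{1,\ell/k\}$. Put $g=\min\{k,\log G\}$. Lemma~\ref{lem:step} gives $\eta M\le3g$. If $k\ge\ell$, these inequalities yield $\kappa\ell\le6kg$. If $k<\ell$, they yield $\kappa\le6g$, and then $\kappa\ell\le\kappa^2\le36kg$. Taking $d$ large proves the lower bound on $\K_\kappa$.

\emph{Upper bound.} Let $n=\lfloor\min\{\sqrt{\kappa\ell},\frac14\log\Gamma\}\rfloor$.

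Suppose first that $n<6$. Use $J=0$ and $\eta M=1-1/\Gamma$. Then $\Sigma=(I-Q/2)^{-1}$, so $G=2\Gamma/(\Gamma+1)\le\Gamma$. The number of iterations is at most
\[
1+\frac{\kappa\ell\,\Gamma}{\Gamma-1}\le1+\kappa\ell+\frac{\kappa\ell}{\log\Gamma}.
\]
This has the required order, because $\kappa\ell\ge\log2$ and either $\sqrt{\kappa\ell}<6$ or $\log\Gamma<24$.

Now suppose that $n\ge6$. Take $(\eta,J)$ from Proposition~\ref{prop:split} and halve the stepsize. The iteration matrix becomes $Z'\oplus D'$, where $Z'=(I+Z)/2$ and $D'=(I+D)/2$. We have
\[
0\preceq D'\preceq\Big(1-\frac{n-5}{2(\kappa+n-6)}\Big)I .
\]
On this summand $\Sigma=2(I+D')^{-1}\preceq2I$, and $O(\ell+\kappa\ell/n)$ iterations suffice.

On the other summand, the matrix $I-(Z+Z^T)/2$ is a restriction of $\eta H$. It is positive definite with identity diagonal blocks. Hence its norm is at most $n$, and every block of $Z$ has norm at most $2$. At most $\binom{n-1}j$ increasing chains of $j$ steps start, or end, at a given block index. The Schur test therefore gives $\|Z^j\|\le2^j\binom{n-1}j$. Using $\binom kj\le2^j(3/2)^k$, we get
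\[
\|Z'^k\|\le2^{-k}\sum_j\binom kj\|Z^j\|\le\Big(\frac34\Big)^k\sum_j4^j\binom{n-1}j=5^{n-1}\Big(\frac34\Big)^k .
\]
So $O(n+\ell)$ iterations suffice on this summand, and there $\|\Sigma\|\le\frac{16}7n\,25^{n-1}\le e^{4n}\le\Gamma$.

The total count is $O(n+\ell+\kappa\ell/n)$. Since $n$ and $\ell$ are both at most $\sqrt{\kappa\ell}$, this is $O(\sqrt{\kappa\ell}+\kappa\ell/\log\Gamma)$. \qed

\section{Proof of Proposition~\ref{prop:noisy}}

\emph{Part (i).} The vector $Y_k$ is Gaussian with mean $N^kY_0$. If this mean were outside the closed ball of radius $\eps r$ about the origin, a closed half-space with the mean on its boundary would miss the ball. That half-space has probability at least $1/2$, contrary to the hypothesis. Hence $\|N^k\|\le\eps$.

The covariance of $Y_k$ is $\beta^{-1}(\Sigma-N^k\Sigma(N^T)^k)$, whose largest eigenvalue is at least $3G/(4\beta)$. Bounding the Gaussian density in the corresponding direction by its maximum gives
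\[
\frac12<\frac{2\eps r}{\sqrt{2\pi\cdot3G/(4\beta)}} .
\]
Thus $G\le\frac{32}{3\pi}\beta\eps^2r^2\le4\beta\eps^2r^2$.

\emph{Part (ii).} Since $\|\nabla F(x)-H(x-x_*)\|\le\frac L2\|x-x_*\|^2$, we can write
\[
Y_j=N^jY_0+\Xi_j+\sum_{i<j}N^{j-1-i}\rho_i,\qquad\|\rho_i\|\le b\|Y_i\|^2,\qquad b:=\frac{\eta\sqrt M(1+\|J\|)L}{2m}.
\]
Here $\Xi_j$ is a centered Gaussian vector with covariance at most $\beta^{-1}GI$. Hence $\mathbb Ee^{\beta\|\Xi_j\|^2/(4G)}\le2^{d/2}$. By Markov's inequality and a union bound, the event that $\|\Xi_j\|\le\eps r$ for all $j\le n$ has at least the stated probability. We work on this event.

By \eqref{eq:power} and $\|N^k\|\le1/2$, we have $\sum_{j\ge0}\|N^j\|\le2k\sqrt G$. Suppose that $\|Y_i\|\le2\sqrt G\,r$ for all $i<j$. Then the last sum in the formula for $Y_j$ has norm at most $8kG^{3/2}br^2\le\eps r$, by the assumption on $r$. Therefore
\[
\|Y_j\|\le\|N^j\|\,r+2\eps r\le2\sqrt G\,r .
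\]
By induction, this holds for all $j\le n$. For $j\ge k$, the first inequality gives $\|Y_j\|\le3\eps r$. \qed

\end{document}
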